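# On the Exact Pointwise Cost of Optimality in Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized empirical risk minimization (ERM) trees nearly minimize the sum of their $L^2$ risk and a price per leaf. We determine how much pointwise accuracy is compatible with this property. For Lipschitz regression on $[0,1]^d$, the best worst-case pointwise or uniform error among tree estimators that have the property up to logarithmic factors is $n^{-1/\kappa_d+o(1)}$, where
$$\kappa_d=\frac92\Big(\frac43\Big)^d-\frac{d+5}{2}.$$
A histogram attains $d+2$ in place of $\kappa_d$. We find the exact exponent for every Hölder smoothness $\alpha\le1$, and it always grows exponentially in $d$. The lower bound applies to ERM trees, with or without noise, and a constrained ERM tree attains it. Exponential growth persists over piecewise sparse classes with only three active variables on each piece, where the $L^2$ exponent does not depend on $d$.

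## 1 Introduction

A decision tree is usually fitted to be small and accurate on average, and is then used to make predictions for individuals. Globally optimal trees pursue the first aim as far as possible. It is natural to ask what this does to the second.

Xu, Ghosh and Tan (2026) recently gave a general account of the first aim. Their oracle inequalities show that ERM trees achieve nearly the best balance between $L^2$ risk and number of leaves. They deduce near-minimax rates over piecewise sparse heterogeneous anisotropic Besov (PSHAB) spaces, with exponents governed by the local sparsity instead of the ambient dimension. We ask how far these guarantees can be strengthened from average to pointwise error.

The published pointwise theory does not settle this. Negative results for CART trace its failure to greedy splits driven by noise (Cattaneo, Klusowski and Tian, 2022; Cattaneo, Klusowski and Yu, 2025). Positive results either impose structural conditions on the regression function (Xu, Cai and Tan, 2026), or force cells to be nearly cubical and so give up adaptation to sparsity (Bettinger, Portier and Saumard, 2026). One might hope that global optimization with a penalty avoids all three difficulties.

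We show that the oracle inequality is itself an obstruction, and we compute its exact cost. First, any tree that comes close to the optimal balance between risk and size must, for some Hölder function, have pointwise error of order $n^{-1/\kappa_d}$, with $\kappa_d$ exponential in $d$. Second, this exponent is attained. For Lipschitz functions its values are as follows.

| $d$ | 1 | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| Minimax value $d+2$ | 3 | 4 | 5 | 7 | 12 | 22 |
| $\kappa_d$ | 3 | 4.5 | 6.7 | 14.0 | 72.4 | 1406.5 |

Finally, adaptation to sparsity does not carry over to pointwise error. The exponent still decays exponentially in the ambient dimension when only three variables matter on each piece.

These results rest on two deterministic approximation theorems. The lower bound therefore does not depend on the algorithm or on the noise distribution.

## 2 Fundamentals of efficient trees

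### 2.1 Problem formulation

We observe $n\ge2$ independent copies of $(\mathbf X,Y)$, where $\mathbf X$ is uniform on $[0,1]^d$ and $Y=f^*(\mathbf X)+\xi$. Given $\mathbf X$, the noise $\xi$ is centered with sub-Gaussian norm at most one. Its conditional law is fixed and otherwise arbitrary. For $0<\alpha\le1$, the regression function lies in
$$\mathcal H=\{f:\ \|f\|_\infty\le1,\ |f(\mathbf x)-f(\mathbf y)|\le\|\mathbf x-\mathbf y\|_\infty^\alpha\}.$$
Under Gaussian noise, the minimax uniform error over $\mathcal H$ is of order $(\log n/n)^{\alpha/(2\alpha+d)}$ (Stone, 1982).

### 2.2 Notation

**Boxes and constants.** A box $A$ has volume $|A|$ and side lengths $\ell_i(A)$. We write $\operatorname{av}_S$ for the Lebesgue average over $S$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and $\alpha$.

**Exponents.** Put
$$\gamma=\frac1\alpha,\qquad \theta=\frac1{2+\gamma},\qquad \beta=1+\frac{\gamma(1-\theta)}2,\qquad \sigma_k=2+k\gamma .$$
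Define $\kappa_0=2$ and
$$\kappa_{k+1}=\kappa_k+\frac\gamma2\big((1-\theta)\kappa_k+\theta\sigma_k\big).\tag{1}$$
The differences $e_k=\kappa_k-\sigma_k$ satisfy $e_{k+1}=\beta e_k+k\gamma^2/2$, so
$$\kappa_d=2+\frac d\alpha+\frac{2}{(1-\theta)^2}\big(\beta^d-1-d(\beta-1)\big).\tag{2}$$
We have $\kappa_k\ge\sigma_k$ by (2) and $\kappa_k\ge2\beta^k$ by (1). For $\alpha=1$, $\beta=4/3$ and (2) is the formula in the abstract.

### 2.3 Decision trees

A *tree* $g$ is a function that is constant on the cells, or leaves, of a partition made by recursive axis-parallel splits. It has $\#g$ leaves. Restricting a tree to a box or a coordinate slice gives a tree with no more leaves. Define
$$\mathcal C_\lambda(g;f)=\|g-f\|_2^2+\lambda\,\#g,\qquad \Phi_\lambda(f)=\inf_g\mathcal C_\lambda(g;f).$$
We call $\mathcal C_\lambda$ the *cost*, and use the same word for trees on a sub-box.

**Definition 2.1 (Efficiency).** A tree $g$ is *$(G,\lambda)$-efficient* for $f$ if $\mathcal C_\lambda(g;f)\le G\,\Phi_\lambda(f)$.

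This is an oracle inequality that controls size as well as risk. Some control of size is needed to make the question meaningful, since a large enough tree can imitate any continuous estimator.

Let $\widehat R$ be the empirical squared-error risk. The penalized ERM tree $\hat f_\lambda$ minimizes $\widehat R(g)+\lambda\#g$ over trees with $\|g\|_\infty\le1$, at most $n$ leaves, and thresholds at observed coordinates. We use one result of Xu, Ghosh and Tan (2026). It is the uniform deviation bound in the proof of their Theorem 3.1 (Section 7), with $\delta=1/2$ and $u=\log n$.

**Lemma 2.2 (Xu, Ghosh and Tan).** Let $\lambda_n=C_*\log(nd)/n$, where $C_*$ is a sufficiently large universal constant. With probability at least $1-1/n$, every tree with $\|g\|_\infty\le1$ and $\#g\le n$ satisfies
$$\big|\widehat R(g)-\widehat R(f^*)-\|g-f^*\|_2^2\big|\le\tfrac12\,\mathcal C_{\lambda_n}(g;f^*).$$

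**Corollary 2.3.** On this event, $\hat f_\lambda$ is $(3,\lambda)$-efficient for $f^*$ for every $\lambda\ge\lambda_n$.

## 3 Pointwise rates

The proofs for this section, and that of Corollary 2.3, are in Appendix B.

### 3.1 Exact rates over Hölder classes

**Theorem 3.1 (Lower bound).** Let $d\ge2$. There is a constant $C$ such that, for all $G\ge2$ and $0<\lambda\le G^{-C}$, some $f^*\in\mathcal H$ has the following property. Every tree estimator $\hat f$ that is $(G,\lambda)$-efficient for $f^*$ with probability at least $1/2$ satisfies
$$\sup_{\mathbf x}\ \mathbb E|\hat f(\mathbf x)-f^*(\mathbf x)|\ge G^{-C}\lambda^{1/\kappa_d}.$$
In particular, for $\lambda_n\le\lambda\le c$,
$$\sup_{f^*\in\mathcal H}\ \sup_{\mathbf x}\ \mathbb E|\hat f_\lambda(\mathbf x)-f^*(\mathbf x)|\gtrsim\lambda^{1/\kappa_d}.$$

To attain this bound, we confine the ERM tree to a band around a pilot estimator. Put $m=\lceil\gamma\log_2(1/\lambda)\rceil$. Call a tree *dyadic* if all its splits are at midpoints and all its leaves have sides at least $2^{-m}$. Let $\bar f$ be the regression histogram with $\lceil\lambda^{-1/(2\alpha+d)}\rceil$ bins per axis.

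The *banded ERM tree* $\tilde f_\lambda$ minimizes $\widehat R(g)+\lambda\#g$ over dyadic trees with
$$\|g\|_\infty\le1,\qquad \#g\le n,\qquad \|g-\bar f\|_\infty\le C_1m^{1/2}\lambda^{1/\kappa_d},$$
where $C_1$ is a large constant. It is zero if no such tree exists.

**Theorem 3.2 (Upper bound).** Let $n\ge C$, $\lambda_n\le\lambda\le1/2$ and $f^*\in\mathcal H$. With probability at least $1-2/n$, the tree $\tilde f_\lambda$ is $(Cm^d,\lambda)$-efficient for $f^*$ and
$$\|\tilde f_\lambda-f^*\|_\infty\lesssim m^{1/2}\lambda^{1/\kappa_d}.$$

**Corollary 3.3 (Exact exponent).** Fix $d\ge2$, and let $C\log^dn\le G_n\le n^{o(1)}$. Let $\mathcal E_n$ be the set of tree estimators that, for each $f^*\in\mathcal H$, are $(G_n,\lambda_n)$-efficient with probability at least $1/2$. Then both
$$\inf_{\hat f\in\mathcal E_n}\sup_{f^*\in\mathcal H}\sup_{\mathbf x}\mathbb E|\hat f(\mathbf x)-f^*(\mathbf x)|
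\quad\text{and}\quad
\inf_{\hat f\in\mathcal E_n}\sup_{f^*\in\mathcal H}\mathbb E\|\hat f-f^*\|_\infty$$
equal $n^{-1/\kappa_d+o(1)}$.

**Remark 3.4 (Interpretability and accuracy).** By Theorem 3.1, any polynomial improvement on $n^{-1/\kappa_d}$ forces a polynomial loss in the oracle inequality. For some regression function, either the risk or the number of leaves must then exceed its oracle bound by a power of $n$.

**Remark 3.5 (Choice of $\lambda$).** Tuning for prediction does not help. The size of $\hat f_\lambda$ is nonincreasing in $\lambda$. Suppose a data-driven $\hat\lambda\ge\lambda_n$ achieves excess risk at most $G\Phi_{\lambda_n}(f^*)$. On the event of Lemma 2.2, $\hat f_{\hat\lambda}$ is then $(G+3,\lambda_n)$-efficient.

### 3.2 Rates over piecewise sparse classes

Divide the $(x_1,x_2)$-square into a regular $Q\times Q$ grid. Let $\mathcal H_Q$ consist of the functions in $\mathcal H$ that, above each grid square, depend only on $x_1$, $x_2$ and at most one other coordinate. This class lies in a PSHAB ball with $Q^2$ pieces, sparsity $3$ and $p=q=\infty$.

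**Theorem 3.6 (No pointwise adaptation to sparsity).** Let $d\ge3$. Theorem 3.1 remains true with $\mathcal H$ replaced by $\mathcal H_Q$ and $\kappa_d$ by $2\beta^d$, for some $Q\le G^C$ that does not depend on $\lambda$ or $n$.

**Remark 3.7 (Comparison with other rates).** Over $\mathcal H_Q$, Corollary 2.3 gives $\|\hat f_{\lambda_n}-f^*\|_2=O_P(\lambda_n^{\alpha/(2\alpha+3)})$. Other estimators attain this rate uniformly. Indeed, on this class
$$f^*=\sum_{j=3}^d\mathbb E[Y\mid X_1,X_2,X_j]-(d-3)\,\mathbb E[Y\mid X_1,X_2],$$
and a histogram estimates each term. For $\alpha=1$, up to logarithms, the ERM tree thus has average error $n^{-1/5}$ and uniform error $n^{-1/5}$ is achievable. Yet the worst-case pointwise error of the ERM tree is at least of order $n^{-(3/4)^d/2}$.

## 4 Approximation bounds

The statistical results follow from two statements that involve no data.

**Theorem 4.1 (Efficient trees can be forced to err).** Let $d\ge2$. There is a constant $C$ such that, for all $G\ge2$ and $0<\lambda\le G^{-C}$, there are $f\in\mathcal H$ and a set $S$ of positive volume for which every $(G,\lambda)$-efficient tree satisfies
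$$\operatorname{av}_S|g-f|\ge G^{-C}\lambda^{1/\kappa_d}.$$
If $\kappa_d$ is replaced by $2\beta^d$, one can take $f\in\mathcal H_Q$, with $Q\le G^C$ independent of $\lambda$.

**Theorem 4.2 (Simultaneous approximation).** For every $f\in\mathcal H$ and $0<\lambda\le1/2$, there is a $(Cm^d,\lambda)$-efficient dyadic tree $g$ with $\|g\|_\infty\le1$ and
$$\|g-f\|_\infty\lesssim m^{1/2}\lambda^{1/\kappa_d}.$$

We prove Theorem 4.1 in Section 5 and Theorem 4.2 in Appendix A. Informally, both lead to (1) for the following reason. Inside a slab of thickness $w$, a penalty $\lambda_{k+1}$ in dimension $k+1$ acts as the penalty $\lambda_k=\lambda_{k+1}/w$ in dimension $k$. A feature of height $h$ costs at least $U\asymp\lambda_k^{1-\theta}h^{\sigma_k\theta}$ per unit thickness. Such thin slabs can be worthwhile only if the squared variation across them, at most $w^{2\alpha}$, is comparable to $U$. In the extreme case $\lambda_{k+1}=\lambda_kU^{\gamma/2}$, and setting $\lambda_k=h^{\kappa_k}$ gives (1).

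## 5 Lamination and derivation of the lower bound

We add one dimension at a time, in three steps.

1. **Replication.** Copies of a hard $k$-dimensional function are placed on a lattice and extended in a new direction $z$.
2. **Lamination.** Over a short range of $z$, the corridors between the copies are filled with thin sheets whose orientation alternates from layer to layer.
3. **Forcing.** An efficient tree cannot afford to fragment the sheets, so it must separate the layers before it separates the copies. It then pays for the $k$-dimensional problem again in each pair of layers.

The idea that interlocking objects obstruct recursive partitions comes from lower bounds for binary space partitions (Paterson and Yao, 1992). Throughout this section we ignore null sets.

### 5.1 Atoms and combs

Let $\psi$ be the Cantor function on $[0,1]$ with contraction ratio $2^{-\gamma}$, extended by $1$ on $[1,\infty)$. For $\alpha=1$, $\psi(t)=\min(t,1)$. At level $j$ there are $2^j$ intervals of length $2^{-j\gamma}$, on each of which $\psi$ rises by $2^{-j}$. Outside them, its values lie in $2^{-j}\mathbb Z$. It follows that $|\psi(s)-\psi(t)|\le4|s-t|^\alpha$.

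An *atom* on $[0,1]^k$ is a function
$$\phi(\mathbf x)=a\min_{i\in I}\psi\big(\operatorname{dist}(x_i,\mathbb R\setminus R_i)/s_i\big).$$
Here $a>0$ is its height and $I\supseteq\{1,2\}$ is its active set. For $i\in I$, $R_i\subseteq(0,1)$ is an open interval and $s_i\le|R_i|/2$ is a ramp width. The support is $R=\prod_iR_i$, with $R_i=[0,1]$ for $i\notin I$. The *energy* is $a^2|R|$.

An atom has Hölder constant at most $4a\max_is_i^{-\alpha}$. A finite sum of atoms with disjoint supports is called *atomic*. It equals the maximum of its atoms, so its Hölder constant is at most the largest of theirs.

A tree partition $P$ is *adapted* to an atomic function if each cell meets at most one support. Write $W(P)=\sum_{A\in P}e_A^\theta$, where $e_A$ is the energy of the atom that meets $A$, or zero if there is none.

**Lemma 5.1.** If $P$ is adapted to $f$, then $\Phi_\mu(f)\lesssim\mu\,\#P+\mu^{1-\theta}W(P)$ for all $\mu>0$.

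*Proof.* Round an atom of energy $e$ down to a multiple of $2^{-j}a$. Its superlevel sets are nested boxes, so the result is a tree with at most $2k2^j+1$ leaves. Rounding changes the value only where some argument of $\psi$ lies in a level-$j$ interval. Within $R$, this set has volume at most $k|R|2^{j(1-\gamma)}$. The squared error is therefore at most $ke2^{-j(1+\gamma)}$.

Taking $2^j\asymp\max\{1,(e/\mu)^\theta\}$ gives cost $\lesssim\mu+\mu^{1-\theta}e^\theta$. Use the restriction of this tree in each cell of $P$. ∎

A *comb of period $\rho$* divides an interval into periods of length $\rho$. The first half of each period is a *tooth* and the second half is a *gap*. The middle half of a tooth is its *core*.

**Lemma 5.2.** Suppose that $u$ vanishes on the gaps of a comb of period $\rho$ and equals $a>0$ on a set $E$. For every subinterval $J$ with $|J|\ge\rho$ and every $v\in\mathbb R$,
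$$\int_J(u-v)^2\ge a^2|J\cap E|/12.$$

*Proof.* If $v\le a/2$, integrate over $J\cap E$. Otherwise integrate over the gaps, which fill at least a third of $J$. ∎

### 5.2 The inductive statement

Write $u\preceq v$ if $u\le G^Cv$, and $u\approx v$ if also $v\preceq u$. Since $G\ge2$, this notation absorbs constants. We call $h$ *small* if $h\le G^{-C}$ for a sufficiently large $C$. Thus $u/v\preceq h^c$ with $c>0$ implies $u\le v$ for small $h$.

The construction has two versions. The *tapered* version uses $\sigma_k$ and $\kappa_k$ as above. In the *sparse* version we instead set $\sigma_k=2+2\gamma$ for all $k\ge2$, and define $\kappa_k$ from these values by (1). In both versions, $\kappa_k\ge2\beta^k$ and $\kappa_k,\sigma_k\ge2+2\gamma$ for $k\ge2$.

**Proposition 5.3.** Let $2\le k\le d$ and $G\ge2$, and let $h$ be small. In either version, there are an atomic $f$ on $[0,1]^k$, a set $S$ of positive volume, and numbers $\lambda,U,\delta>0$ such that:

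- **(a)** $\lambda\approx h^{\kappa_k}$, $\;U\approx\lambda^{1-\theta}h^{\sigma_k\theta}$ and $\delta\approx h$.
- **(b)** All atoms have height at most $h$ and Hölder constant $\preceq1$.
- **(c)** Some adapted partition has $\#P\preceq U/\lambda$ and $W(P)\preceq h^{\sigma_k\theta}$.
- **(d)** $\Phi_\lambda(f)\le U$.
- **(e)** Every tree with $\operatorname{av}_S|g-f|\le\delta$ has $\mathcal C_\lambda(g;f)\ge GU$.

In the sparse version, $f$ also has the coordinate dependence required in $\mathcal H_Q$, for some $Q\preceq1$ independent of $h$.

*Proof of Theorem 4.1.* Apply the proposition with $k=d$, with $2G$ in place of $G$, and with $h=G^{C'}\lambda^{1/\kappa_d}$. Call the resulting function and penalty $f_0$ and $\lambda_0$, and put $t=(\lambda/\lambda_0)^{1/2}$.

By (a) and (b), a sufficiently large $C'$ gives $f=tf_0\in\mathcal H$ and $t\approx1$. For this $C'$, $h$ is small whenever $\lambda\le G^{-C}$ with $C$ large. Since $\mathcal C_\lambda(tg;f)=t^2\mathcal C_{\lambda_0}(g;f_0)$, (d) and (e) show that every $(G,\lambda)$-efficient tree has average error above $t\delta\approx\lambda^{1/\kappa_d}$ on $S$. The sparse version gives the last assertion, because $\kappa_d\ge2\beta^d$. ∎

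### 5.3 Proof of Proposition 5.3 for $k=2$

*Step 1: Construction.* Use coordinates $(x,z)$, and let $K=\lceil1200G\rceil$. Let $B$ be the union of the intervals $(j/K,\,j/K+3h^\gamma)$ for $0\le j<K$, and let $B_0$ be the union of their middle thirds. Let $F$ be the sum of the $K$ atoms of height $h$ and ramp widths $h^\gamma$ supported on the components of $B\times(0,3h^\gamma)$. Set
$$U_1=h^2|B|,\quad a=(KU_1)^{1/2},\quad s=a^\gamma,\quad w=Ks,\quad\lambda=wU_1,\quad H_0=w^{1-\theta}h^{\gamma\theta}.$$
Then $a\approx h^{1+\gamma/2}$, $w\approx h^{\gamma(1+\gamma/2)}$ and $\lambda\approx h^{\kappa_2}$. For small $h$ we have $a\le h/4$, $Kw\le1$ and $w\le H_0$. Lemma 5.1 gives
$$\Phi_\lambda(F)\preceq\lambda+\lambda^{1-\theta}h^{\sigma_2\theta}\approx H_0U_1.$$

Let $H$ be the least multiple of $w$ exceeding $\max\{H_0,\Phi_\lambda(F)/U_1\}$. Then $H\approx H_0$, and so $H\le h^\gamma$ for small $h$. Put a comb of period $w$ on $T=[h^\gamma,h^\gamma+H]$. For each tooth and each component of $(0,1)\setminus\overline B$, add to $F$ an atom on their product, with height $a$ and ramp widths $s$. This defines $f$. Set
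$$U=8HU_1,\qquad S=B_0\times T,\qquad\delta=h/50,\qquad Q=1.$$

Properties (a) and (b) are immediate. For (c), split in $x$ at the endpoints of the components of $B$, and then split the columns outside $B$ at the ends of the teeth. This gives $\preceq H/w\approx U/\lambda$ cells. Each added atom has energy at most $\lambda$, so $W(P)\preceq h^{\sigma_2\theta}+(U/\lambda)\lambda^\theta\approx h^{\sigma_2\theta}$.

*Step 2: Proof of (d).* In each period of $T$, use one full-width leaf of value $a$ on the tooth and one of value $0$ on the gap. The penalty is $2wU_1$. The squared error is at most $wU_1$ above $B$, and at most $3a^2s=3wU_1$ on the ramps. On each of the two slabs outside $T$, restrict a tree for $F$ of cost below $HU_1$. The total is at most $8HU_1$.

*Step 3: Proof of (e).* Suppose $\mathcal C_\lambda(g;f)<8GHU_1$, and restrict $g$ to $[0,1]\times T$. Let $E$ be the set of points with $x\notin B$, $z$ in a core, and $f=a$. For small $h$, $|E|\ge H/5$. We discard three kinds of leaves.

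- Leaves with $\ell_z\ge w$ cover area at most $12\cdot8GHU_1/a^2=96GH/K$ of $E$, by Lemma 5.2.
- Leaves with $\ell_z<w$ and $\ell_x<1/K$ cover at most $8GH/K$, because $\#g<8GH/w$.
- Leaves of value above $h/2$ err by at least $a$ on $E$, and so cover at most $8GH/K$ of it.

The remaining leaves have total area at least $H/10$. Each has $\ell_x\ge1/K$, and so contains at least a fraction $|A|/(2H)$ of $S$, by the periodicity of $B_0$. On these leaves $g\le h/2$, whereas $f=h$ on $S$. Hence $\operatorname{av}_S|g-f|\ge h/40>\delta$. ∎

### 5.4 Proof of the inductive step

Let $K$ be the least even integer with $K\ge10^6kG$. Take $f,S,\lambda,U,\delta,P$ from the proposition in dimension $k$, applied with
$$G'=80K^kG$$
in place of $G$. Since $G'\preceq1$, the meaning of $\preceq$ is unchanged. Note that $U\ge\lambda$ by (d). Write points of $[0,1]^{k+1}$ as $(\mathbf x,z)$.

*Step 1: Parameters.* Set
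$$a=(KU)^{1/2},\qquad s=a^\gamma,\qquad w=Ks,\qquad \lambda^+=wK^{-k}\lambda,$$
$$\rho^{-1}=K^k\lceil U/\lambda\rceil,\qquad H_0=w^{1-\theta}h^{(\sigma_{k+1}-\sigma_k)\theta}.$$
By (a) and (1),
$$\lambda^+\approx\lambda U^{\gamma/2}\approx h^{\kappa_{k+1}},\qquad H_0U\approx(\lambda^+)^{1-\theta}h^{\sigma_{k+1}\theta}.\tag{3}$$
Since $U\preceq h^{2+2\gamma}$ and $\theta\le1/3$, we have $a\preceq h^2$, $w\preceq h^{2\gamma}$ and $H_0\preceq h^{4\gamma/3}$. Also
$$w/\rho\approx U^{1+\gamma/2}/\lambda\approx\lambda^{(\gamma-1)/2}h^{\sigma_k/2}\preceq h.$$
For small $h$ it follows that $a\le h$ and $w\le\min\{\rho,H_0\}$.

*Step 2: Replication.* Divide $[0,1]^k$ into cubes of side $1/K$, indexed by $\mathbf c\in\{0,\dots,K-1\}^k$. Call $\mathbf c$ a *copy cell* if $c_1$ and $c_2$ are even. Let $\tilde f(\mathbf x)=f(K\mathbf x-\mathbf c)$ on each copy cell, and $\tilde f=0$ elsewhere. This function is atomic: copies of an atom whose indices differ only in inactive coordinates merge into one atom. Energies do not increase, and Hölder constants grow by at most $K^\alpha$.

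Extend $\tilde f$ to an atomic function $F$ on $[0,1]^{k+1}$. In the sparse version, leave $z$ inactive. In the tapered version, make $z$ active in every atom, with interval $(0,3h^\gamma)$ and ramp width $h^\gamma$. This multiplies energies by $3h^\gamma$. In both versions, $F(\mathbf x,z)=\tilde f(\mathbf x)$ for $z\in[h^\gamma,2h^\gamma]$.

Split the domain into the $K^k$ lattice columns, and use the rescaled $P$ in each copy column. The resulting partition $P'$ is adapted to $F$, with $\#P'\preceq U/\lambda$ and $W(P')\preceq h^{\sigma_{k+1}\theta}$. Lemma 5.1 and (3) give $\Phi_{\lambda^+}(F)\preceq(w+H_0)U\approx H_0U$.

*Step 3: Lamination.* Let $H=2Nw$ be the least multiple of $2w$ exceeding $\max\{H_0,\Phi_{\lambda^+}(F)/U\}$. Then $H\approx H_0$, so $H\le h^\gamma$ for small $h$. Put a comb of period $w$ on $T=[h^\gamma,h^\gamma+H]$. Group its periods into $N$ consecutive pairs, called *blocks*. The two periods of a block have *types* 1 and 2.

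Put a comb of period $\rho$ on $[0,1]$, and let $D$ be the union of the intervals $[j/K,(j+1)/K]$ with $j$ odd. For $i\in\{1,2\}$, each tooth $Z\subset T$ of type $i$, and each tooth $J\subset D$, add to $F$ a *sheet*. This is the atom with support $\{x_i\in J,\ x_{3-i}\in(0,1),\ z\in Z\}$, active coordinates $x_1,x_2,z$, height $a$ and ramp widths $s$.

The sheets are disjoint from one another and from the copy columns, so the resulting function $f^+$ is atomic. Let $\tilde S$ be the union of the copies of $S$, and set
$$U^+=10HU,\qquad S^+=\tilde S\times T,\qquad\delta^+=\delta/8.$$

Property (a) follows from (3), and (b) is immediate. In the sparse version we may take $Q^+=KQ$, since above a non-copy square $f^+$ depends only on $x_1,x_2,z$.

For (c), refine each non-copy column of $P'$. Split at the ends of the teeth in $z$, and then split each layer of type $i$ at the ends of the teeth in $x_i$. This adds $\preceq N/\rho\approx U^+/\lambda^+$ cells. A sheet has energy $a^2\rho w/4\approx\lambda^+$. The new cells therefore contribute $\preceq U^+(\lambda^+)^{\theta-1}\approx h^{\sigma_{k+1}\theta}$ to $W$.

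*Step 4: Proof of (d).* First split in $z$ into the periods of $T$ and the two outer slabs. The outer slabs can be fitted at total cost at most $2HU$, by the choice of $H$. In a period of type $i$, split in $x_i$ at the multiples of $1/K$.

The even slabs contain no sheets. Split them into their $K^k/2$ lattice cells. Use a rescaled nearly optimal tree for $f$ in each copy cell, and one leaf in each other cell. Together they cost at most $wU$.

In the odd slabs, use the value $a$ on the support of each sheet and $0$ elsewhere. This takes at most $2/\rho$ leaves, at penalty at most $4wU$. The sheets have total volume $w/8$, and their ramps occupy a fraction at most $4s/w+4s/\rho+2s\le10s/w$ of it. The squared error is thus at most $2a^2s=2wU$.

Summing over the periods gives $\Phi_{\lambda^+}(f^+)\le7HU+2HU\le U^+$.

*Step 5: A cheap tree separates the layers.* Suppose that
$$\mathcal C_{\lambda^+}(g;f^+)<10GHU,\tag{4}$$
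and restrict $g$ to $[0,1]^k\times T$. By the definitions of $a$ and $\rho$,
$$\|g-f^+\|_2^2/a^2\le10GH/K,\qquad \rho w\,\#g\le10GH.\tag{5}$$
Call a pair $(\mathbf c,b)$ of a copy cell and a block *severed* if some node, whose $\mathbf x$-projection contains the cell, is split in $z$ at a level interior to $b$. We claim that at least $3/4$ of the pairs are severed.

Choose a block $b$ uniformly. Independently, choose $\mathbf x$ uniformly subject to $x_1$ and $x_2$ lying in cores in $D$. For $i=1,2$, choose $z_i$ uniformly in the core of type $i$ in $b$. Then $\mathbf p_i=(\mathbf x,z_i)$ is uniform on a set $E_i$ of volume $H/512$, on which $f^+=a$. Let $A_i$ be the leaf containing $\mathbf p_i$. We exclude two events for each $i$.

- **Long leaves:** $\ell_z(A_i)\ge w$ or $\ell_i(A_i)\ge\rho$. Lines through $E_i$ in direction $z$ or $x_i$ avoid the copy columns, and $f^+$ vanishes on the gaps of the corresponding comb. By Lemma 5.2, Fubini's theorem and (5), such leaves cover volume at most $240GH/K$ of $E_i$.
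- **Nearby faces:** $A_i$ is not long, but for some $j\le k$ with $j\ne i$, the point $\mathbf p_i$ is within $2/K$ of a face of $A_i$ normal to $x_j$. Each leaf contributes volume at most $4k\rho w/K$. By (5), the total is at most $40kGH/K$.

The excluded events have total probability at most $1024(240+40k)G/K\le1/4$.

Outside them, $\ell_1(A_1)<\rho<2/K\le\ell_1(A_2)$, so $A_1\ne A_2$. The points $\mathbf p_1$ and $\mathbf p_2$ differ only in $z$. The last node containing both is therefore split in $z$, at a level between $z_1$ and $z_2$.

This node is a box containing $A_1\cup A_2$. Its projection thus contains the cube of radius $2/K$ about $\mathbf x$: the leaf $A_2$ supplies direction 1 and $A_1$ supplies the others. That cube contains the copy cell $\mathbf c$ obtained by subtracting one from the first two indices of the cell of $\mathbf x$. The pair $(\mathbf c,b)$ is uniformly distributed, so the claim follows.

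*Step 6: Proof of (e).* Suppose, in addition to (4), that $\operatorname{av}_{S^+}|g-f^+|\le\delta/8$. Write $S_{\mathbf c}$ for the copy of $S$ in cell $\mathbf c$. By Markov's inequality, at least $3/4$ of the pairs $(\mathbf c,b)$ have average error at most $\delta/2$ on $S_{\mathbf c}\times b$. Hence for some $\mathbf c$, at least $N/2$ blocks have this property and are severed.

Fix such a block $b$, and let $L_b$ count the leaves meeting $\mathbf c\times b$. By Markov's inequality again, there is a set of levels $z\in b$ of length $w$ at which the average error on $S_{\mathbf c}$ is at most $\delta$. At almost every such level, the rescaled induction hypothesis gives
$$\int_{\mathbf c}(g-f^+)^2(\mathbf x,z)\,d\mathbf x+K^{-k}\lambda L_b\ge K^{-k}G'U.$$
Integrating over these levels,
$$\int_{\mathbf c\times b}(g-f^+)^2+\lambda^+L_b\ge wK^{-k}G'U.\tag{6}$$

A leaf counted by $L_b$ cannot cross the severing split, so its $z$-interval has an endpoint in the interior of $b$. Each leaf is therefore counted for at most two blocks. Summing (6) yields
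$$\mathcal C_{\lambda^+}(g;f^+)\ge\frac N4\,wK^{-k}G'U=10GHU.$$
This contradicts (4), and proves (e). ∎

## 6 Conclusion

Near-optimal balance between size and $L^2$ risk limits a tree estimator to the pointwise rate $n^{-1/\kappa_d}$, and this limit is attained up to logarithms. The $L^2$ guarantees for ERM trees therefore extend to pointwise error only with an exponentially smaller exponent, even under local sparsity.

Two questions remain open. Our matching estimator is the banded ERM tree, which uses $\alpha$. We have not proved an upper bound for the unmodified ERM tree, whose rate could be worse still. We also do not know whether the factor $m^d$ in Theorem 4.2 can be replaced by a constant.

## A Proof of Theorem 4.2

**Lemma A.1 (Dyadic reduction).** For $f\in\mathcal H$, some dyadic tree has cost $\lesssim m^d\Phi_\lambda(f)$.

*Proof.* Given a tree $g$, let $g'(\mathbf x)=g(2^{-m}\lfloor2^m\mathbf x\rfloor+\mathbf u)$, with $\mathbf u$ uniform on $[0,2^{-m})^d$. This is a tree with thresholds in $2^{-m}\mathbb Z$ and at most $\#g$ leaves. Since $2^{-m\alpha}\le\lambda$, its expected squared error is at most $2\|g-f\|_2^2+2\lambda$. Fix a value of $\mathbf u$ that meets this bound.

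Simulate $g'$ by keeping a dyadic box inside the current node. If the node's threshold is interior to the corresponding side of the box, bisect that side and treat both halves. Otherwise pass to the child that contains the box.

Consider a final box inside a leaf $A$. Each of its sides is either $[0,1]$ or has a dyadic parent whose interior contains a threshold of an ancestor of $A$. It is therefore a maximal dyadic subinterval of the corresponding side of $A$. There are at most $2m$ such subintervals in each direction, so the simulation has at most $(2m)^d\#g$ leaves. ∎

For $0<h<2$, let $\eta$ be the largest power of two with $\eta^\alpha\le h/(4d)$, so that $\eta\asymp h^\gamma$. For a box $R$, define
$$V(R)=h^2\prod_{i=1}^d\min\{\ell_i(R),\eta\}.$$

**Lemma A.2 (Oscillation forces cost).** If $f\in\mathcal H$ oscillates by at least $h$ on $R$, every tree on $R$ has cost $\gtrsim\lambda^{1-\theta}V(R)^\theta$.

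*Proof.* Along some axis-parallel segment in $\overline R$, say in direction $i$, $f$ changes by at least $h/d$. On its translates within distance $\eta$, $f$ changes by at least $h'=h/(2d)$. The translates that lie in $R$ have cross-sectional measure at least $\prod_{j\ne i}\min\{\ell_j(R),\eta\}$.

Let the tree have $L$ leaves, and fix one translate. Choose $2L+1$ values of $f$ on it, spaced $\Delta=h'/(2L)$ apart. At least $L$ of them are at distance at least $\Delta/2$ from every value of the tree. For each of these, $f$ stays within $\Delta/4$ of it on a subsegment of length $(\Delta/4)^\gamma$, and these subsegments are disjoint. The squared error on the translate is thus at least $L(\Delta/4)^{2+\gamma}$.

Integrating over translates, the cost is $\gtrsim V(R)L^{-1-\gamma}+\lambda L$. The weighted arithmetic–geometric mean inequality, with weights $\theta$ and $1-\theta$, finishes the proof. ∎

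*Proof of Theorem 4.2.* Put $h=C_2m^{1/2}\lambda^{1/\kappa_d}$ with $C_2$ large. If $h\ge2$, Lemma A.1 with leaf means suffices. Assume $h<2$. For $C_2\ge4d$ we have $\eta\ge2^{-m}$.

*Step 1: Freezing coordinates.* For a dyadic box $R$ and a set $I$ of *frozen* coordinates, let $\Psi(R,I)$ be the least cost on $R$ of a dyadic tree that never splits a coordinate in $I$. Start from $([0,1]^d,\varnothing)$. At $(R,I)$, if some $i\notin I$ satisfies
$$\ell_i(R)\le\eta\quad\text{and}\quad\ell_i(R)^{2\alpha}|R|\le\Psi(R,I),\tag{7}$$
add $i$ to $I$ and repeat. Otherwise follow the root decision of a tree attaining $\Psi(R,I)$. That is, either stop and use the mean of $f$, or split and continue in both children with the same $I$. Call the result $g$.

Suppose (7) holds. Take a slice normal to $x_i$ on which the optimal tree has at most its average error, and extend it constantly in $x_i$. This shows that
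$$\Psi(R,I\cup\{i\})\le2\Psi(R,I)+2\ell_i(R)^{2\alpha}|R|\le4\Psi(R,I).$$
At an optimal split, $\Psi$ is additive. By induction from the leaves, the tree built from $(R,I)$ costs at most $4^{d-|I|}\Psi(R,I)$. Lemma A.1 now shows that $g$ is $(Cm^d,\lambda)$-efficient.

*Step 2: An inaccurate leaf is thin.* Suppose $|g(\mathbf x_0)-f(\mathbf x_0)|>h$ at a point of a leaf $A$. Then $f$ oscillates by at least $h$ on $A$ and on all its ancestors.

Consider the dyadic box in $A$ that contains $\mathbf x_0$ and has sides $\min\{\ell_i(A),\eta\}$. It can be cut out with at most $dm$ splits. None of these uses a frozen coordinate, since frozen sides have length at most $\eta$. Giving this box the value $f(\mathbf x_0)$ lowers the squared error by at least $V(A)/2$. Stopping at $A$ was optimal, so
$$V(A)\le2dm\lambda.\tag{8}$$

*Step 3: The recursion.* Write $\ell_i=\ell_i(A)$. Relabel the coordinates so that $\ell_i\ge\eta$ exactly when $i\le k_0$. Order the others so that, along the path to $A$, their last splits occur in the order $d,d-1,\dots,k_0+1$. Define
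$$\mu_k=\lambda\Big/\prod_{i>k}\ell_i,\qquad k_0\le k\le d.$$
By (8), $\mu_{k_0}\gtrsim h^{\sigma_{k_0}}/m\gtrsim h^{\kappa_{k_0}}/m$.

For $k_0\le k<d$, let $R$ be the node where coordinate $k+1$ is split for the last time. Its side in that direction is $2\ell_{k+1}\le\eta$, and its sides in directions $i>k+1$ equal $\ell_i$. Since (7) failed at $R$, Lemma A.2 gives
$$(2\ell_{k+1})^{2\alpha}\gtrsim\frac{\lambda^{1-\theta}V(R)^\theta}{|R|}\gtrsim\mu_k^{1-\theta}h^{\sigma_k\theta}.$$
For the first $k$ coordinates we used $\min\{\ell,\eta\}^\theta/\ell\ge\eta^\theta$, which holds for $0<\ell\le1$. Therefore
$$\mu_{k+1}=\mu_k\ell_{k+1}\gtrsim\mu_k^{\beta}\,h^{\gamma\theta\sigma_k/2}.$$

By (1) and induction, $\mu_k\gtrsim h^{\kappa_k}m^{-\beta^k}$. Since $\mu_d=\lambda$ and $\kappa_d\ge2\beta^d$, we obtain $h\lesssim m^{1/2}\lambda^{1/\kappa_d}$, with a constant independent of $C_2$. This is a contradiction for large $C_2$. Hence $\|g-f\|_\infty\le h$. ∎

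## B Proofs for Sections 2 and 3

*Proof of Corollary 2.3.* On the event of Lemma 2.2, for $\lambda\ge\lambda_n$, every tree covered by that lemma satisfies
$$\tfrac12\mathcal C_\lambda(g;f^*)\le\widehat R(g)-\widehat R(f^*)+\lambda\#g\le\tfrac32\mathcal C_\lambda(g;f^*).\tag{9}$$
The infimum defining $\Phi_\lambda(f^*)$ can be restricted to such trees. Indeed, clipping does not increase the cost, and comparison with the zero tree allows us to assume $\#g\le1+1/\lambda\le n$.

Each such tree agrees on the sample with one that has observed thresholds and no more leaves. To see this, delete splits with an empty side and move each remaining threshold down to the nearest observed coordinate. Now compare $\hat f_\lambda$ with that tree and apply (9). ∎

*Proof of Theorems 3.1 and 3.6.* Take $f^*$ and $S$ from the appropriate version of Theorem 4.1. By Fubini's theorem,
$$\sup_{\mathbf x}\mathbb E|\hat f(\mathbf x)-f^*(\mathbf x)|\ge\mathbb E\operatorname{av}_S|\hat f-f^*|.$$
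The right side is at least half the bound in Theorem 4.1, and the factor $1/2$ is absorbed into $G^{-C}$. For $\hat f_\lambda$, use Corollary 2.3 with $G=3$. ∎

*Proof of Theorem 3.2.* Each histogram bin has probability $\asymp\lambda^{d/(2\alpha+d)}$. Apply Chernoff's bound to the bin counts, the sub-Gaussian tail bound to the noise averages, and a union bound. For $n\ge C$, with probability at least $1-1/n$,
$$\|\bar f-f^*\|_\infty\lesssim\lambda^{\alpha/(2\alpha+d)}+\Big(\frac{\log n}{n\lambda^{d/(2\alpha+d)}}\Big)^{1/2}\lesssim\lambda^{1/\sigma_d}\le\lambda^{1/\kappa_d}.$$

Let $g$ be the tree of Theorem 4.2 for $f^*$. A regular grid shows that $\Phi_\lambda(f^*)\lesssim\lambda^{2\alpha/(2\alpha+d)}$. Hence $\#g\lesssim m^d\lambda^{-d/(2\alpha+d)}$, and so $\#g\le n$ for large $n$. Thus $g$ is feasible when $C_1$ is large.

On the event of Lemma 2.2, (9) gives $\mathcal C_\lambda(\tilde f_\lambda;f^*)\le3\,\mathcal C_\lambda(g;f^*)$. The uniform bound follows from the band constraint and the triangle inequality. ∎

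*Proof of Corollary 3.3.* Apply Theorems 3.1 and 3.2 with $\lambda=\lambda_n$. On the exceptional event of Theorem 3.2, the uniform error is at most $2$. ∎

## C Related work on pointwise accuracy

**Pointwise theory for trees.** Cattaneo, Klusowski and Tian (2022) and Cattaneo, Klusowski and Yu (2025) show that greedy trees can have uniform error that decays more slowly than any power of $n$, even for a constant regression function. The cause is very unbalanced splits driven by noise. Xu, Cai and Tan (2026) show that a minimum impurity decrease rule gives near-minimax pointwise rates under structural assumptions. Bettinger, Portier and Saumard (2026) link optimal pointwise rates to shape-regular cells and exhibit the loss caused by elongated ones. Our result differs in that elongated cells are forced by near-optimality alone. We know of no published determination of the resulting exponent, or of its exponential dependence on $d$.

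**Global theory for trees.** Dyadic ERM trees go back to Donoho (1997). Chatterjee and Goswami (2021) prove fixed-design oracle inequalities, together with comparisons in dimension at most two in the spirit of Lemma A.1. Tan, Agarwal and Yu (2022) give $L^2$ lower bounds for a broad class of tree algorithms on additive models.

**Global versus local risk.** Cai, Low and Zhao (2007) study conflicts between global and pointwise rates for arbitrary estimators. Over $\mathcal H$ a histogram nearly attains both rates at once. The conflict found here comes from asking a tree to be nearly as small and as accurate as possible for each regression function.
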